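# One query-dependent lookup gives implicit multi-hop reasoning a square-root shortcut, if feed-forward blocks are unrestricted

Claude

*Autonomous unpublished manuscript*

## Abstract

In implicit $k$-hop reasoning, a causal transformer applies $k$ memorized relations to one of $n$ entities in a single forward pass. Yao et al. (2025) proved that for $k\le n-2$ the product of depth, precision, width and head count must grow linearly in $k$, provided that attention does not depend on the queried entity. They left open whether this assumption is needed.

We show that it is. As in their theorem, feed-forward blocks are unrestricted and do not count toward the product. For every knowledge base with polynomially many relations and every $k$, one query-dependent attention step reduces the product to $\sqrt n$, up to factors polylogarithmic in $nk$. Up to such factors, the worst-case optimum is $\min\{k,\sqrt n\}$ with one query-dependent hard-attention step, and $\min\{k,n/M\}$ when the query can select among $M\le\sqrt n$ attention patterns.

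## 1 Introduction

Transformers can be trained to answer questions such as *Who is the teacher of the advisor of Jennifer?* without writing down intermediate entities. Yao et al. (2025) found that trained models resolve the hops one after another, in successive layers. Their Theorem 5.1 suggests that linear depth is forced. For $n$ entities and $k\le n-2$ hops, it gives two relations on which a transformer with $L$ layers, $p$ bits of precision, width $d$ and $H$ heads needs

$$LpdH\ge k/8. \tag{1}$$

The theorem assumes that the attention pattern is independent of the queried entity. Its authors saw no evident use for such dependence and left open whether the assumption can be dropped. *Does query-dependent attention make implicit reasoning easier?*

We call $LpdH$ the *size* of a transformer. Like (1), all our results leave feed-forward blocks unrestricted. Tildes hide factors polylogarithmic in $nk$. We take up three questions.

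- *Does (1) hold without the assumption?* Not for any knowledge base with polynomially many relations. Each has a one-head transformer of size $\tilde O(\sqrt n)$, which is $\tilde O(\sqrt k)$ at $k=n-2$. Attention depends on the input at just one position of one layer (Theorem 1). With many heads, $\log_2 k+7$ layers of width $\tilde O(\sqrt n)$ suffice (Theorem 2).

- *How quickly does the bound decay as the assumption is relaxed?* The worst-case size is $\tilde\Theta(\min\{k,n/M\})$ with $M\le\sqrt n$ attention patterns. It is $\tilde\Theta(\min\{k,\sqrt n\})$ with one query-dependent hard-attention step (Theorem 3).

- *Could richer attention beat the square root?* Not for models that, like ours, access arbitrary relations only through windows of consecutive hops that fit in one hidden vector (Theorem 4). For other models this is open.

So (1) is essentially optimal under its assumption, but a single query-dependent step already violates it by a polynomial factor.

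## 2 Related work

**Lower bounds for composition.** The closest work is Yao et al. (2025). Chen et al. (2024) need no assumption on attention, and prove that $pdH>N^{2^{-4L}}$ for a different composition task on $N$ tokens. Ravfogel et al. (2026) study memorized multi-hop recall. They give depth-$k$ constructions and a counting bound on the number of parameters.

**Shortcuts.** The $k$-hop task amounts to running an $n$-state automaton. Liu et al. (2023) simulate any such automaton with $\lceil\log_2k\rceil$ layers of width $2n+2$, by storing a whole transition table at each position. Merrill and Sabharwal (2025) make log-depth simulation uniform, and Brösamle and Eckstein (2026) lower its precision. A table at each position requires size $\Omega(n)$, which is consistent with (1). We reduce the width to $\tilde O(\sqrt n)$, at the price of deeper feed-forward blocks. We know of no earlier construction with size polynomially smaller than $n$ for every automaton. Our use of positions as parallel processors follows Sanford et al. (2024). Both they and Chen et al. also allow arbitrary feed-forward blocks.

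**Borrowed techniques.** We use prefix doubling (Hillis and Steele, 1986), concurrent reads by sorting (Nassimi and Sahni, 1981), and replicated memory banks (Upfal and Wigderson, 1987; Ishai et al., 2004). Theorem 3 combines the compression argument of Yao et al. with the expanders of Kassabov (2007) and a simple form of cell sampling (Panigrahy et al., 2010). Theorem 4 adapts the pointer-chasing adversary of Nisan and Wigderson (1993).

## 3 Task and model

**Definitions.** Let $\mathcal E$ be a set of $n\ge5$ entities and $\mathcal R$ a set of at least two maps $\mathcal E\to\mathcal E$. Logarithms are binary. Put $\rho=\lceil\log|\mathcal R|\rceil$, so that $\rho\le2n\log n$.

For $k\ge2$, the prompt is $r_k\cdots r_1\,e$ followed by three fixed tokens, and the answer is $r_k(\cdots r_1(e))$. The prompt has $N=k+4$ positions, and the last four form the *suffix*. We omit filler words, which would stay idle in the constructions and change only constants in the lower bounds. A transformer may depend on $\mathcal R$ and $k$. It *solves* the task if it answers every prompt correctly.

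**Transformers.** Let $\mathbb G=\{j2^{-\lfloor p/2\rfloor}: j\in\mathbb Z,\ -2^{p-1}\le j<2^{p-1}\}$. Let $\operatorname{rd}$ round each coordinate to the nearest point of $\mathbb G$, with ties rounded down. Position $i$ holds a vector $x_i\in\mathbb G^d$, initially a function of $i$ and its token.

A head has matrices $W_Q,W_K,W_V$ over $\mathbb G$, each with output dimension at most $d$. It computes the scores $\langle W_Qx_i,W_Kx_j\rangle$ for $j\le i$. The weights $\alpha_{ij}$ are their softmax or, for a *hard* head, the indicator of the leftmost maximum. The head outputs

$$\operatorname{rd}\Big(\sum_{j\le i}\alpha_{ij}\operatorname{rd}(W_Vx_j)\Big).$$

Layer $\ell$ replaces $x_i$ by an arbitrary function $\varphi_\ell$ of $x_i$ and the head outputs at $i$. The answer is a function of the final $x_N$. We write $D\le dH$ for the largest total value dimension of the heads in a layer.

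**Query dependence.** A *row* is a triple of a layer, a head and a position. The *pattern* lists the attention weights of all rows. A row is *query-independent* if, for each relation sequence, its weights are the same for all $e$. A transformer

- *has at most $M$ patterns* if, for each relation sequence, the pattern takes at most $M$ values as $e$ varies;
- *makes at most $\tau$ lookups* if all rows are query-independent except for at most $\tau$ rows of hard heads.

The assumption behind (1) is $M=1$, or equivalently $\tau=0$.

## 4 One lookup breaks the linear bound

**Theorem 1** (proof in Appendix A.1). *For all $\mathcal R$ and $k$, and all integers $1\le B\le n$ and $t\ge1$, the task is solved by a one-head transformer with $p=O(\log\log N)$,*

$$L=O\big((1+B/t)\log k\log n\big),\qquad d=O\big((n/B)\log n+t\rho+\log k\big).$$

*Attention may be softmax or hard. The weights of all rows but one are independent of the input, and those of the remaining row take at most $B$ values.*

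Taking $B=t=\lceil\sqrt{n\log n/\rho}\,\rceil$ gives

$$L=O(\log k\log n),\qquad d=O\big(\sqrt{n\rho\log n}+\log k\big).$$

Hence, for fixed $\varepsilon>0$, large $n$ and $k=n-2$, inequality (1) fails for **every** $\mathcal R$ with at most $2^{n^{1-\varepsilon}}$ relations. Some limit on $|\mathcal R|$ is unavoidable. If $\mathcal R$ contains the identity, distinct relations need distinct embeddings, so $pd\ge\log|\mathcal R|$.

The idea is that a composition has two descriptions: its list of relation names, and its table of $n$ values. For a composition of $\sqrt n$ relations, the names fit in one position of width $\tilde O(\sqrt n)$, and the table fits in $\sqrt n$ such positions. At this length we can switch from names to distributed tables, which do not grow under further composition. Query-independent attention cannot bring the final table into the suffix. A query-dependent head needs to fetch only one piece of it.

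More heads remove the extra logarithm from the depth.

**Theorem 2** (proof in Appendix A.2). *For all $\mathcal R$ and $k$, the task is solved by a transformer with $L\le\log k+7$, $p=O(\log\log N)$ and $d,D,H=\tilde O(\sqrt{n\rho})$. Attention may be softmax or hard, and all rows but one are query-independent.*

## 5 The shortcut is optimal for the query dependence it uses

**Theorem 3** (proof in Appendix A.3). *There is a constant $C$ such that, for every $n$, some set $\mathcal R$ of at most $C$ permutations has the following property. For every $k$, a transformer solving the task satisfies*

*(a) $LpD=\Omega(\min\{k/\log n,\ n/M\})$ if it has at most $M$ patterns;*

*(b) $LpD=\Omega(\min\{k,\ n^{1/(\tau+1)}\}/\log n)$ if it makes at most $\tau$ lookups.*

*The implied constants are absolute.*

For matching upper bounds, apply Theorem 1 with $B=t=M$ or $B=t=\lfloor\sqrt n\rfloor$. When $k$ is small, instead collect all relation names in one position, which takes size $\tilde O(k\rho)$ and one pattern (Stage 0 in Appendix A.1). This determines the least size in the worst case over knowledge bases with polynomially many relations.

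| Dependence of attention on the query | Least size |
|---|---|
| None | $\tilde\Theta(\min\{k,n\})$ |
| At most $M\le\sqrt n$ patterns | $\tilde\Theta(\min\{k,n/M\})$ |
| One lookup | $\tilde\Theta(\min\{k,\sqrt n\})$ |

Since Theorem 3 bounds $LpD$, it also shows that the value dimension in Theorem 2 is nearly optimal for one lookup on these knowledge bases when $k\ge\sqrt n$.

## 6 Richer attention does not help models that read relations in windows

Our construction uses the relation tokens only to evaluate windows of at most $t$ consecutive hops. We now isolate this kind of access.

In a *$t$-window transformer*, the initial vectors carry no information about the relations. Instead, each evaluation of $\varphi_\ell$ chooses, from its arguments, an interval of at most $t$ relation positions. Its output may then depend arbitrarily on the maps at those positions.

**Theorem 4** (proof in Appendix A.4). *Let $n$ be even. A $t$-window transformer that is correct for all sequences of $k$ permutations satisfies, whatever its attention patterns,*

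$$L\ge\min\Big\{\frac{k}{2t},\ \frac{n}{24\,t\,pd}\Big\}.$$

If a window fits in a hidden vector, meaning $t\le pd$, this gives $Lpd\ge\min\{k/2,\sqrt{n/24}\}$. Conversely, the proof of Theorem 1 yields $t$-window transformers with $pd=\tilde O(n/B)$ and $L=\tilde O(1+B/t)$. Its whole depth–width tradeoff is therefore nearly optimal in this class, until hopping one window at a time becomes faster.

## 7 Conclusion

Query-independent attention is essential to the linear bound (1). With unrestricted feed-forward blocks and polynomially many relations, one lookup lowers the worst-case size for long chains from $\tilde\Theta(n)$ to $\tilde\Theta(\sqrt n)$. In this setting, a linear bound that covers $k\ge n^{1/2+\varepsilon}$ and allows arbitrary attention must charge for computation inside the feed-forward blocks.

## 8 Limitations

Our feed-forward blocks compose up to $t$ relations at once. They have circuits of size polynomial in $n$, $|\mathcal R|$, $t$ and $\log k$, but they are not the two-layer networks of width $4d$ used in GPT-2. We do not decide whether (1) holds unconditionally for such networks.

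The shortcut matters only when $k$ exceeds $\sqrt n$, so it does not bear on experiments with $k\le4$. We also do not claim that training finds it. Outside the window model, we have no matching lower bound for two or more lookups or for unrestricted softmax attention.

## A Details of the proofs

### A.1 Proof of Theorem 1

We describe the transformer as a *program*. Each position has a $w$-bit register, initially holding its index and token. In one *step*, every position $i$ computes an address $a\le i$ from its register, reads the old register at $a$, and rewrites its own register arbitrarily. Idle positions read themselves.

**Lemma 5.** *A one-head transformer, softmax or hard, runs a program using one layer per step, with $d=w+2\lceil\log N\rceil$ and $p=O(\log\log N)$. The weights of a row depend only on its position and address.*

*Proof.* Let $\lambda=\lceil\log N\rceil$, and give the positions distinct codes $\chi(j)\in\{\pm1\}^\lambda$. The vector at $i$ holds its register bits, $\chi(i)$ and $\chi(a)$. Use query $(\lambda+1)\chi(a)$, key $\chi(j)$, and the register as value.

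Position $a$ beats every other score by at least $2(\lambda+1)$. The other positions therefore receive total weight at most $N\exp(-2(\lambda+1))\le1/4$. Choose $p$ so that $\mathbb G$ contains $\lambda+1$ and the multiples of $1/4$ in $[-1,1]$. Each rounded output is then within $1/4$ of the desired bit. The block $\varphi_\ell$ recovers these bits, updates the register and writes the next address. ∎

Let $a_i=r_{k+1-i}$ be the relation at position $i$, and let $a_i$ be the identity for $i\le0$. For an interval $I=[i,j]$ write $a_I=a_i\circ\dots\circ a_j$. The answer is $a_{[1,k]}(e)$. We may assume $t\le k$ in Stage 0, since longer windows contain nothing more.

Put $s=\lceil n/B\rceil$. Pad $\mathcal E$ to $Bs\le2n$ entities, with the new ones fixed by all relations. Order the entities and split them into consecutive chunks $\mathcal E_1,\dots,\mathcal E_B$ of size $s$.

Group the positions into *cells* $C_c=((c-1)B,cB]$ for $1\le c\le m=\lfloor k/B\rfloor$. A cell *stores* a map $F$ if, for each $b$, its $b$-th position holds the values of $F$ on $\mathcal E_b$.

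**Stage 0: collect windows.** For $u=0,1,\dots$, position $i\le k$ reads position $i-2^u$, if it exists, and doubles the list of relation names it knows. It keeps at most $t$ names. After $\lceil\log\min\{t,k\}\rceil$ steps it holds the names in $(i-t,i]$, and it retains them from then on. In one more step, position $N$ copies $e$.

Any position at or after the end of an interval $I\subseteq[1,k]$ can now apply $a_I$ to a list of entities in $\lceil|I|/t\rceil$ steps. It reads the windows covering $I$ from right to left. The addresses depend only on $I$.

**Stage 1: switch to tables.** The $b$-th position of cell $c$ applies $a_{C_{c-1}}$ to $\mathcal E_b$, where $a_{C_0}$ is the identity. After $\lceil B/t\rceil$ steps, cell $c$ stores $F_c=a_{C_{c-1}}$.

**Stage 2: compose tables.** We first describe this stage for $m$ *teams* of $B$ *workers*, where team $c$ starts with the data of cell $c$. In one *move*, each worker reads one worker of its own team or of a lower team.

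In round $u=0,\dots,\lceil\log k\rceil-1$, every team $c>2^u$ replaces $F_c$ by $F_{c-2^u}\circ F_c$. By induction, after $u$ rounds $F_c$ is the composition over the $2^u$ cells preceding cell $c$. At the end, $F_c=a_{[1,(c-1)B]}$.

To carry out a round we use two facts about sorting. There are sorting networks on $B$ inputs of depth $O(\log B)$ (Ajtai et al., 1983). Such a network also sorts $B$ lists of equal length, if each comparator merges two lists and splits the result into a lower and an upper half (Baudet and Stevenson, 1978). A team can thus sort in $O(\log B)$ moves.

A team storing $F$ obtains $G\circ F$, where $G$ is stored by a lower team, as follows.

1. Worker $b$ reads $G$ on $\mathcal E_b$. For each $x\in\mathcal E_b$, it forms the *entry* $(x,0,G(x))$ and the *request* $(F(x),1,x)$.
2. The team sorts all records lexicographically. The last entry before a request $(y,1,x)$ is now $(y,0,G(y))$.
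3. By prefix doubling, each worker learns the largest entry held by the earlier workers of its team. It can now replace each of its requests $(y,1,x)$ by $(x,1,G(y))$.
4. The team sorts again. Every entity is the first component of exactly two records, so worker $b$ holds $(x,1,G(F(x)))$ for all $x\in\mathcal E_b$.

The stage takes $T=O(\log k\log n)$ moves, and who reads whom is fixed in advance.

Causal masking forbids reading a later worker of the same team. We avoid this by shifting all teams one cell to the right in each move. After $v$ moves, team $c$ occupies cell $c+v$, and it is discarded if $c+v>m$.

To make move $v+1$, the $b$-th position of cell $c+v+1$ first reads worker $b$ of team $c$ and then reads that worker's partner. Both lie in cells at most $c+v$, so both reads are allowed. Only after the second read does the position overwrite the worker it was hosting. Discarding is harmless because no team reads a higher team. The stage takes $2T$ steps.

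**Stage 3: answer.** If $m>T$, cell $m$ now stores $a_{[1,J]}$ with $J=(m-T-1)B$. If $m\le T$, put $J=0$. In both cases $k-J<(T+2)B$.

Position $N$ computes $e'=a_{(J,k]}(e)$ in at most $\lceil(T+2)B/t\rceil$ steps. If $J=0$, this is the answer. Otherwise it reads the position of cell $m$ whose chunk contains $e'$ and outputs $a_{[1,J]}(e')$.

This last address is the only one that depends on the input, and it has at most $B$ values. The program takes $O((1+B/t)\log k\log n)$ steps and uses registers of $O(s\log n+t\rho+\log k)$ bits. Lemma 5 completes the proof. ∎

### A.2 Proof of Theorem 2

We store tables redundantly, so that a round of Stage 2 takes one layer. Put $s=\lceil\sqrt{n\rho}\,\rceil$ and $q=\lceil n/(2s)\rceil$. Pad $\mathcal E$ to $n'=2sq$ entities, and put $\gamma=\lceil2\log n'\rceil+2$ and $B=\gamma q$.

**Lemma 6.** *There is a $B\times2s$ array of entities in which any set of at most $s$ entities has copies in pairwise distinct columns.*

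*Proof.* Stack $\gamma$ independent, uniformly random arrangements of $\mathcal E$ in a $q\times2s$ array. If the claim fails, Hall's theorem gives some $j\le s$ entities whose copies all lie in some $j$ columns. For fixed entities and columns, this has probability at most $(j/2s)^{\gamma j}\le2^{-\gamma j}$. The failure probability is therefore at most

$$\sum_{j\ge1}(n'^2\,2^{-\gamma})^j\le\sum_{j\ge1}4^{-j}<1.\qquad∎$$

A cell now stores $F$ if field $h$ of its $b$-th position holds the value of $F$ at entry $(b,h)$ of the array. Take $t=B$. Run Stages 0 and 1 as before, with one head.

In Stage 2, use two heads for each column $h$. They are built as in Lemma 5, except that each has its own address and returns only field $h$. To compute its part of $G\circ F$, a position needs $G$ at no more than $2s$ entities. It splits them into two sets of size at most $s$. By Lemma 6, each set can be fetched with one head per column.

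A round thus takes one layer. All its reads go to an earlier cell, so no shifting is needed. After $\lceil\log m\rceil$ rounds, cell $m$ stores $a_{[1,(m-1)B]}$. Fewer than $2B$ relations remain, so Stage 3 takes two window steps and one final read, again with one head. The number of layers is at most

$$(\lceil\log B\rceil+1)+1+\lceil\log m\rceil+3\le\log k+7.$$

If $k<B$, Stage 0 and one window step already suffice.

We have $\rho\le s\sqrt{2\log n}$, so $t\rho\le\gamma(s/2+\rho)=\tilde O(s)$. The fields and addresses take $O(s\log(nk))$ bits. Hence $d,D=\tilde O(s)$ and $H=4s$. Only the final read depends on $e$. ∎

### A.3 Proof of Theorem 3

Kassabov (2007) proved that the symmetric groups have generating sets of bounded size whose Cayley graphs have expansion bounded below by an absolute constant. Let $\mathcal R$ consist of these generators, their inverses and the identity.

By the discrete Cheeger inequality, the second eigenvalue of the random walk defined by $\mathcal R$ is bounded away from $1$. The identity keeps the least eigenvalue at or above $-1+2/|\mathcal R|$. So all nontrivial eigenvalues have modulus at most some absolute constant $\mu\in(0,1)$. Put $\kappa=\log(1/\mu)$.

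**Lemma 7.** *Let $j\le\min\{n,\kappa K/\log n\}$, and let $g:\mathcal E\to\mathcal E$ be any map. The composition of a uniformly random word in $\mathcal R^K$ agrees with $g$ on at least $j$ entities with probability at most $2/j!$.*

*Proof.* The walk acts transitively on the $(n)_j=n!/(n-j)!$ tuples of $j$ distinct entities. This action is a quotient of the walk on the group. Its transition matrix is therefore symmetric, with nontrivial eigenvalues of modulus at most $\mu$.

A given tuple is thus sent to a given tuple with probability at most $1/(n)_j+\mu^K$. This is at most $2/(n)_j$, because $\mu^K\le n^{-j}$. Sum over the $\binom nj$ possible sets of $j$ agreeing entities. ∎

The next lemma lets us handle exact real attention weights.

**Lemma 8.** *At most $2^{30p}$ functions $\mathbb G^4\to\mathbb G$ have the form $v\mapsto\operatorname{rd}(\beta_0+\sum_{u=1}^4\beta_uv_u)$ with $\beta\in\mathbb R^5$.*

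*Proof.* The function is determined by the signs of $\beta_0+\sum_u\beta_uv_u-\theta$, where $v\in\mathbb G^4$ and $\theta$ ranges over the rounding thresholds. These are $A<2^{5p}$ affine forms in $\beta$. An arrangement of $A$ hyperplanes in $\mathbb R^5$ has at most $\sum_{i\le5}2^i\binom Ai\le(2A+1)^5\le2^{30p}$ faces. ∎

Fix $1\le K\le k$. Place the identity at the first $k-K$ positions, which we call *far*, and a word $z\in\mathcal R^K$ at the next $K$. By causality, the vectors at far positions depend on neither $z$ nor $e$. The vectors at the other relation positions do not depend on $e$.

For each $z$, we divide the entities into at most $M'$ *types*.

- In case (a), take $K=k$. The type of $e$ is its pattern, and $M'=M$.
- In case (b), the type lists the position selected by each lookup, with all far positions counted as one. Here $M'=(K+5)^\tau$.

Fix $z$ and a type, and consider a suffix row with value dimension $d'$. On entities of this type, its output follows one of two kinds of *rule*, each a function of the current suffix vectors.

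1. The row is a lookup that selects a far position. It then returns the value at the leftmost highest-scoring far position. This is a single rule, the same for all $z$.
2. Otherwise its weights are constant on the type. The relation positions then contribute a constant to the weighted sum. Each output coordinate is a function as in Lemma 8 of the corresponding value coordinates at the four suffix positions.

Over all words and types, the row therefore has at most $2^{30pd'}+1\le2^{31pd'}$ rules. There are at most $2^{124LpD}$ ways to choose rules for all suffix rows.

Each choice defines a map $g:\mathcal E\to\mathcal E$: embed the suffix, run the layers using these rules, and decode. By induction on the layers, the map belonging to $z$ and a type gives the transformer's answer on all entities of that type.

Some type contains at least $n/M'$ entities. Put $j=\lfloor\min\{\kappa K/\log n,\ n/M'\}\rfloor$. The composition of every word then agrees with one of these maps on at least $j$ entities, so Lemma 7 gives $1\le2^{124LpD}\cdot2/j!$. Since $j!\ge2^{j-1}$ and $LpD\ge1$,

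$$127\,LpD\ge\min\{\kappa K/\log n,\ n/M'\}. \tag{2}$$

This proves (a).

For (b), put $\nu=n^{1/(\tau+1)}$. The claim is trivial if $\nu<12$. Otherwise take $K=\min\{k,\lfloor\nu\rfloor-5\}$. Then $K\ge\frac12\min\{k,\nu\}$ and $n/M'\ge\nu\ge K$, so (2) gives the claim. ∎

### A.4 Proof of Theorem 4

Fix $e$. Let hops $1,\,t+1,\,2t+1,\dots$ be permutations $\pi_1,\dots,\pi_m$, where $m=\lceil k/t\rceil$, and let all other hops be the identity. A window contains at most one $\pi_i$.

Call a set $A$ of permutations *small* if $|A|\le2^{-n/4}n!$. Call an entity *free for $A$* if it has more than $n/2$ images under $A$.

If $A$ is not small, fewer than $n/2$ entities fail to be free. Indeed, if $n/2$ entities were not free, then

$$|A|\le(n/2)^{n/2}(n/2)!=\frac{n!}{\prod_{i=1}^{n/2}(1+2i/n)}\le2^{-n/4}n!,$$

using $1+x\ge2^x$ on $[0,1]$.

We maintain nonempty sets $A_1,\dots,A_m$ of permutations and an *active* index $j$, with two properties.

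1. All vectors computed so far are constant on $A_1\times\dots\times A_m$.
2. The sets $A_1,\dots,A_{j-1}$ are singletons, and the entity $\pi_{j-1}(\cdots\pi_1(e))$ is free for $A_j$.

Initially each $A_i$ contains all permutations, and $j=1$.

Consider the next layer. By the first property, the arguments of all $N$ evaluations of $\varphi_\ell$ are fixed. Each new vector therefore depends on at most one $\pi_i$, with $i$ known.

For each $i>j$, shrink $A_i$ to a largest subset on which the new vectors depending on $\pi_i$ are constant. This loses a factor of at most $2^{pd}$ per vector. Let $j'>j$ be the least index for which $A_{j'}$ is not small, and stop if there is none.

Fix each $\pi_i\in A_i$ with $j<i<j'$ arbitrarily. These maps are injective, so as $\pi_j$ ranges over $A_j$, the entity entering $\pi_{j'}$ takes more than $n/2$ values. One of these is free for $A_{j'}$. Fix $\pi_j$ accordingly and make $j'$ active. Both properties hold again.

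The process must stop within $L$ layers. Otherwise the output would be constant on the product, while the correct answer would vary with the active permutation.

When it stops, at most $L$ indices have been active, and every other $A_i$ was found to be small. Making a set small takes at least $n/(4pd)$ vectors, and there are at most $LN\le3Lk$ vectors in all. Hence

$$\frac kt\le m\le L+\frac{12\,Lk\,pd}{n}.$$

One of the two terms on the right is at least $k/(2t)$, which proves the theorem. ∎
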